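# Recovering Independent Factors of Variation via Stacked Shift Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Disentanglement originally meant describing data by statistically independent factors. Bouchacourt, Ibrahim and Deny (2021) instead describe a group of image transformations by a stack of shift operators separated by linear layers. The two descriptions agree when the group is an exact product of cyclic subgroups, which many groups are not. We ask whether the shifts in a stack can be independent without this assumption, and show that they always can. If finitely many closed subgroups generate a finite or compact Lie group $G$, then some finite product of independent random elements of these subgroups is *exactly* uniform on $G$. A connected group needs exactly $\dim G$ continuous shifts, and a finite group needs $O(\log|G|)$ suitably chosen cyclic shifts. For a generic non-uniform distribution on a finite group, mixed with enough uniform augmentation, the only obstruction is a pattern of signs. We also characterize the mixable finite groups, and construct uniform cyclic factorizations of all finite simple classical groups.

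## 1 Introduction

We like to think of a transformation as a set of dials that can be turned separately. A digit is moved horizontally, moved vertically and rotated, and the position of one dial says nothing about the others. Early work on disentanglement expressed this idea through statistical independence. Higgins et al. (2018) expressed it through a decomposition of the transformation group.

Bouchacourt, Ibrahim and Deny (2021), hereafter BID, allow the factors of this decomposition not to commute. They represent each cyclic factor by a *shift operator* acting on the whole latent space, and combine factors by stacking these operators with linear layers. Their definition of disentanglement starts from an exact (Zappa–Szép) factorization of the group. Each transformation then corresponds to one setting of the dials, so a uniformly random transformation has independent shifts.

The architecture itself does not need an exact factorization. Any cyclic subgroups that generate a finite group can be stacked, with repetitions, until every transformation is reached. Some transformations are then reached in more ways than others. This raises a question: **can the shifts of such a stack still be statistically independent?**

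A long random walk shows that independent shifts can produce an approximately uniform transformation. Here we show that exact uniformity is possible at finite depth, for every generating family. We then bound the depth, treat non-uniform data, and study when the shifts themselves can be uniform.

## 2 Limitations of Exact Factorizations

**The stacked model.** Let a finite group $G$ act on image space by a representation $\phi$. BID assume that $\phi$ is a multiple of the regular representation. An element $h_i$ of order $K_i$ then satisfies $\phi(h_i)=W_i^{-1}\psi_iW_i$, where $\psi_i$ cyclically shifts blocks of $K_i$ coordinates. With $L_i=W_iW_{i+1}^{-1}$,
$$\phi(h_1^{k_1}\cdots h_n^{k_n})=W_1^{-1}\,\psi_1^{k_1}L_1\psi_2^{k_2}\cdots L_{n-1}\psi_n^{k_n}\,W_n. \tag{1}$$
Thus every sequence of cyclic subgroups gives a stack. A circle subgroup gives a continuous layer, which is a diagonal matrix of phases.

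**Some groups have no exact factorization.** Every nontrivial subgroup of the quaternion group $Q_8$ contains $-1$. No stack can therefore reach each element of $Q_8$ exactly once.

**Some operators cannot be used uniformly.** Consider the 24 rotations of a cubical voxel image of even side. They are generated by quarter turns, which act as shift operators of order 4. Since 24 does not divide $4^n$, no stack of quarter turns reaches all rotations equally often.

## 3 Reframing the Stacked Model

### 3.1 A Definition with Independent Shifts

In the cube example, turn uniformly about the vertical axis. Next make $0,1,2$ or $3$ quarter turns about a horizontal axis, with probabilities $\frac16,\frac13,\frac16,\frac13$. Finally turn uniformly about the vertical axis again. The three shifts are independent, and their product is uniform. This suggests letting each layer have its own distribution.

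We write $u_H$ for the uniform (Haar) probability measure on a compact group $H$. Finite groups count as compact Lie groups.

**Definition 1.** Let $\mathcal H$ be a family of closed subgroups of a compact Lie group $G$. An *independent stack of depth $n$ over $\mathcal H$* is a sequence of independent random elements $g_1,\dots,g_n$, each taking values in one member of $\mathcal H$. Members may be repeated. The stack *produces* the law of $g_1\cdots g_n$. It is *uniform* if each $g_i$ is uniform on its subgroup.

### 3.2 Existence of Independent Stacks

The cube example works because a single layer can move the top face to every latitude. Nothing similar is available for a general group. We nevertheless prove the following theorem (App. B).

**Theorem 1.** *Let $H_1,\dots,H_s$ be closed subgroups of a compact Lie group $G$. Some independent stack over $\{H_1,\dots,H_s\}$ produces $u_G$ if and only if these subgroups generate $G$ as an abstract group.*

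For a finite group, we must make a product of averaging operators vanish in each nontrivial irreducible representation. Averaging cannot be undone, but we show that weak averaging can be undone *up to a scalar* by further averaging. Scalars do not affect whether a product vanishes, so we effectively have a whole Lie group of operators. We use this group to move one projection into several commuting positions whose product is zero. The argument does not use the classification of finite simple groups.

### 3.3 The Depth of Independent Stacks

A uniform rotation in three dimensions has three independent Euler angles. Similar economy is possible in general (App. C).

**Theorem 2.**

*(a) Let $G$ be a compact connected Lie group. Let $\mathcal C$ be a conjugation-invariant family of circle subgroups whose Lie algebras span that of $G$. The least depth of an independent stack over $\mathcal C$ producing $u_G$ is exactly $\dim G$.*

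*(b) There is an absolute constant $c$ such that, for every finite group $G$, some independent stack over cyclic subgroups produces $u_G$ at depth at most $c\log|G|$.*

The order of growth in (b) is optimal, since $(\mathbb Z/2)^n$ needs $n$ layers. Part (b) uses the classification.

### 3.4 A Topological Defect for Non-Uniform Data

Transformations in a dataset need not be uniformly distributed. Consider the group $(\mathbb Z/2)^2$ of horizontal and vertical flips. For a distribution on a cyclic subgroup, the product of the three nontrivial Fourier coefficients is nonnegative. This property is preserved by convolution, so no independent stack produces a distribution with a negative product. Mixing with the uniform distribution does not change the sign.

For generic data with enough augmentation, such signs are the only obstruction (App. B.4). Write $\rho(\mu)=\sum_g\mu(g)\rho(g)$.

**Theorem 3.** *Let $\mu$ be a probability measure on a finite group $G$, with $\rho(\mu)$ invertible for every irreducible real representation $\rho$. Put $\mu_\varepsilon=(1-\varepsilon)u_G+\varepsilon\mu$. Suppose that some $g\in G$ satisfies*
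$$\det\rho(g)\,\det\rho(\mu)>0\quad\text{for every such }\rho. \tag{2}$$
*Then, for every sufficiently small $\varepsilon>0$, some independent stack over cyclic subgroups produces $\mu_\varepsilon$. If no $g$ satisfies (2), then no such stack produces $\mu_\varepsilon$ for any $\varepsilon\in(0,1]$.*

### 3.5 Stacks with Uniform Shifts

The cube shows that unequal weights can be necessary when the subgroups are prescribed. When we may choose the subgroups, equal weights often suffice (App. D).

**Theorem 4.** *Let $G$ be a finite group whose nonabelian composition factors are alternating or classical. Then some uniform stack over cyclic subgroups produces $u_G$.*

Equivalently, the stack (1) reaches every transformation the same number of times.

## 4 Illustration of Independent Stacks

**One operator in every layer.** By Theorem 1, a finite group can be disentangled into independent shifts of order $K$ exactly when its elements of order $K$ generate it. For a simple group, any element order $K>1$ will do.

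For a continuous example, take BID's complex shift operator $\operatorname{diag}(1,e^{it},\dots,e^{i(N-1)t})$ with $t$ real and $N\ge2$. Its generator is nonscalar and has nonzero trace, so its conjugates span $\mathfrak u(N)$. By Theorem 2(a), a Haar-random unitary matrix is a stack of $N^2$ independent shifts of this form, separated by fixed unitary layers. No shorter stack suffices.

**Exact pooling.** Replace each $\psi_i^{k_i}$ in (1) by its expectation. If the stack produces $u_G$, the result is exactly the projection onto the invariant images. Weighted pooling along one shift at a time can therefore give exact invariance to the whole group.

**Binary factors.** A finite group is *mixable* if a product of independent random elements, each taking at most two values, is uniform. Amir et al. (2025) showed that a nontrivial quotient of odd order prevents this. The proof of Theorem 1 gives the converse (App. B.3).

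**Corollary 5.** *A finite group is mixable if and only if it has no nontrivial quotient of odd order.*

## 5 Discussion

Exact factorizations of the uniform measure have been studied in several settings. Kanai et al. (2023) introduced uniform cyclic factorizations, which are our uniform stacks. They constructed them for solvable groups, gave further examples, and reduced the general existence problem to simple groups. Theorem 4 settles all classical groups, and Theorem 1 settles the weighted problem for every group and every finite generating family of subgroups. Angel and Holroyd (2018) studied exact shuffles by lazy transpositions. Amir et al. (2025) proved mixability for 2-groups, symmetric groups, simple alternating groups and several other families.

For connected groups, independent Euler angles go back to Hurwitz (1897). Lu (1999) gives product formulas on general flag manifolds, and Wierichs et al. (2025) discuss decompositions with the optimal number of parameters. The analytic input to Theorem 2(a) is classical. What we add is that the circles can be drawn from any prescribed spanning conjugacy classes without increasing the depth.

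Our proofs borrow several other ideas. Lemma 6 uses the accessibility and controllability arguments of Jurdjevic and Sussmann (1972) and Krener (1974). Control methods were applied to stochastic matrices by Johansen (1973). Theorem 2(b) uses the Yang–Baxter factorization in Hecke algebras. Lemma 8 adapts the mean-square argument behind Burnside's theorem on zeros of characters. Singer subgroups, used in App. D, also appear in constructions of logarithmic signatures (Singhi et al., 2010).

Two questions remain open here. Our proof of Theorem 1 gives no useful depth bound for prescribed finite subgroups. We also do not settle the equal-weight problem for exceptional and sporadic simple groups. Finally, our results concern distributions of transformations. They do not remove the discontinuities that BID find in encoders that read a pose from a single image.

# Appendix

## A Prerequisites on Measures and Representations

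**Fourier transform.** The law of a product of independent elements is the convolution of their laws, and $\rho(\mu*\nu)=\rho(\mu)\rho(\nu)$. A probability measure on a finite group is determined by the matrices $\rho(\mu)$, as $\rho$ runs over the nontrivial irreducible real representations. It is uniform exactly when all these matrices vanish. We take all real representations to be orthogonal.

**Extensions.** If $\mu$ projects to the invariant probability measure on $G/H$, then $\mu*u_H=u_G$. For finite $G$, let $\operatorname{dep}(G)$ be the least depth of an independent stack over cyclic subgroups producing $u_G$. If $N$ is normal, a measure on $\langle gN\rangle$ lifts to a measure on $\langle g\rangle$, and the uniform measure lifts to the uniform measure. Hence
$$\operatorname{dep}(G)\le\operatorname{dep}(G/N)+\operatorname{dep}(N), \tag{3}$$
and uniform stacks for $N$ and $G/N$ give one for $G$. In particular, a solvable group has a uniform stack of depth at most $\log_2|G|$.

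**Coins.** A *coin* is a measure $(1-p)\delta_1+p\delta_g$ with $0\le p\le1$. It is supported on a cyclic subgroup.

## B Existence of Independent Stacks: Formal Proofs

### B.1 Averaging can be reversed up to a scalar

Let $G$ be finite, and let $D\subseteq G$ be closed under taking powers. Let $\rho$ be an orthogonal representation on $V\ne0$, and put $X_d=\rho(d)-I$. Assume that
$$\sum_{d\in D}X_d=-\kappa I\quad\text{for some }\kappa>0. \tag{4}$$
Let $\mathfrak l$ be the Lie algebra generated by the $X_d$. Let $L\subseteq GL(V)$ be the connected Lie subgroup with Lie algebra $\mathfrak l$, equipped with its Lie group topology. By (4), $L$ contains the positive scalars.

Let $S$ be the monoid generated by the transforms of coins
$$c_d(p)=I+pX_d,\qquad d\in D,\quad 0\le p<\tfrac12.$$
Since $\|pX_d\|<1$, the logarithm of $c_d(p)$ is a convergent power series in $X_d$ without constant term. It lies in the span of the $X_{d^j}$, and hence in $\mathfrak l$. Thus $c_d$ is a smooth curve in $L$, and $S\subseteq L$.

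**Lemma 6.** *For every $x\in L$, we have $\varepsilon x\in S$ for all sufficiently small $\varepsilon>0$.*

*Proof.* **Step 1: $S$ has nonempty interior in $L$.** Consider all maps
$$(0,\tfrac12)^n\to L,\qquad (p_1,\dots,p_n)\mapsto c_{d_1}(p_1)\cdots c_{d_n}(p_n).$$
Choose such a map and a point at which the differential has the largest possible rank $r$. The rank is constant near that point, so a small neighborhood maps onto an $r$-dimensional submanifold $M\subseteq S$.

Suppose that $r<\dim L$. The vector fields $y\mapsto X_dy$ and their iterated brackets span every tangent space of $L$. They cannot all be tangent to $M$, so $X_dy\notin T_yM$ for some $d\in D$ and $y\in M$. The map $(p,y')\mapsto c_d(p)y'$, with $y'\in M$, then has rank $r+1$ at $(0,y)$. It also has rank $r+1$ at $(p,y)$ for small $p>0$. This contradicts the choice of $r$. Hence $M$ is open in $L$.

**Step 2: $\mathbb R_{>0}S$ is dense in $L$.** Its closure $R$ is a closed monoid. By the Lie product formula,
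$$\mathfrak w=\{X\in\mathfrak l:\exp(tX)\in R\text{ for all }t\ge0\}$$
is a convex cone. It contains $I$. It contains each $X_d$, because
$$c_d(t/k)^k=\exp\big(k\log c_d(t/k)\big)\longrightarrow\exp(tX_d).$$
By (4), it also contains
$$-X_d=\kappa I+\sum_{d'\ne d}X_{d'}.$$
The closed subgroup $R\cap R^{-1}$ therefore has every $X_d$ in its Lie algebra. It must be all of $L$.

**Step 3: from density to equality.** For $x\in L$, the nonempty open set $x(\operatorname{int}S)^{-1}$ meets $\mathbb R_{>0}S$. Since $S\cdot\operatorname{int}S\subseteq\operatorname{int}S$, some positive multiple of $x$ lies in $\operatorname{int}S$.

Apply this to $x=I$. Elements of $S$ have norm at most 1, so there are $0<a<b<1$ with $tI\in S$ for all $t\in(a,b)$. The intervals $(a^k,b^k)$ overlap consecutively for large $k$. Hence $S$ contains $tI$ for every sufficiently small $t>0$. Multiplying these scalars by a positive multiple of $x$ in $S$ proves the lemma. ∎

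### B.2 Conjugates of one projection multiply to zero

Now assume that $D$ is closed under powers and conjugation, that $D$ generates $G$, and that $\rho$ is irreducible and nontrivial.

A symmetric operator commuting with $\rho(G)$ is scalar, because its eigenspaces are invariant. This applies to $\sum_dX_d$, since $D$ is closed under conjugation and inversion. Its trace is negative, since some $\rho(d)\ne I$. Thus (4) holds.

**Lemma 7.** *If $E\in\mathfrak l$ is an orthogonal projection and $E\ne I$, then some finite product of $L$-conjugates of $E$ is zero.*

*Proof.* The algebra $\mathfrak l$ is closed under transposition, since $X_d^{\mathsf T}=X_{d^{-1}}$. We use two standard facts about such algebras (Knapp, 2002, §I.8 and Chapter VI).

1. We have $\mathfrak l=\mathfrak z\oplus\mathfrak s$, where $\mathfrak z$ is the center and $\mathfrak s=[\mathfrak l,\mathfrak l]$ is semisimple. Both are closed under transposition.
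2. Let $\mathfrak a$ be a maximal abelian subspace of the symmetric matrices in $\mathfrak s$. Its restricted Weyl group $W$ is finite and fixes no nonzero vector of $\mathfrak a$. Each $w\in W$ acts as conjugation by an orthogonal matrix $k_w\in L$.

Write $E=E_{\mathfrak z}+E_{\mathfrak s}$. Both terms are symmetric. The first commutes with $\rho(D)$, hence with $\rho(G)$, so it equals $\tau I$. The second has trace zero. Therefore
$$\tau=\frac{\operatorname{rank}E}{\dim V}<1.$$

Choose $\mathfrak a$ containing $E_{\mathfrak s}$. The orthogonal projections $E_w=k_wEk_w^{-1}$ all lie in $\tau I+\mathfrak a$, so they commute. The Weyl average of $E_{\mathfrak s}$ is zero, so
$$\frac1{|W|}\sum_wE_w=\tau I.$$
A vector $v$ in the image of $\prod_wE_w$ is fixed by every $E_w$. It satisfies $v=\tau v$, so $v=0$. ∎

Combining the two lemmas gives the following statement.

> **(∗)** Let $\nu$ be a probability measure on $D$ such that $\rho(\nu)$ is an orthogonal projection other than $I$. Then some convolution of copies of $\nu$ and coins on $D$ has zero transform in $\rho$.

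Indeed, $E=\rho(\nu)=I+\sum_d\nu(d)X_d$ lies in $\mathfrak l$. In the identity $\prod_wk_wEk_w^{-1}=0$, Lemma 6 lets us replace each $k_w^{\pm1}$ by a positive multiple belonging to $S$.

### B.3 Proofs of Theorem 1 and Corollary 5

**Necessity in Theorem 1.** A stack takes values in a compact set $H_{i_1}\cdots H_{i_n}$. If it produces $u_G$, this set is $G$.

**Conjugates are available.** Suppose that the $H_i$ generate $G$. Every point mass $\delta_g$ is then produced by a stack of constant elements. A measure on $gH_ig^{-1}$ has the form $\delta_g*\nu*\delta_{g^{-1}}$ with $\nu$ supported on $H_i$. We may therefore use all conjugates of the $H_i$.

**Finite groups.** Let $D$ be the union of these conjugates. For each nontrivial irreducible $\rho$, choose $d\in D$ with $\rho(d)\ne I$, and apply (∗) to $\nu=u_{\langle d\rangle}$. This gives a stack whose transform vanishes in $\rho$. Concatenating these finitely many stacks produces $u_G$.

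**Compact Lie groups.** Let $\mathcal C$ consist of all conjugates of circles contained in some $H_i$. Their Lie algebras span an $\operatorname{Ad}(G)$-invariant ideal. The corresponding connected Lie subgroup $N$ is normal and contains the identity component of every $H_i$.

The abstract group $G/N$ is generated by finitely many finite groups, so it is countable. A Lie subgroup of smaller dimension has Haar measure zero and cannot have countable index. Hence $N$ is the identity component $G^0$.

Theorem 2(a), proved independently in App. C.1, now gives a stack producing $u_{G^0}$. The finite case gives a stack for $G/G^0$ over the images of the $H_i$. Lift its measures to the $H_i$ and append the stack for $G^0$. The result produces $u_G$. ∎

**Proof of Corollary 5.** Suppose that $G$ has no nontrivial quotient of odd order. For each nontrivial irreducible $\rho$, the group $\rho(G)$ has even order, so it contains an involution $\rho(g)$. Apply (∗) with $D=G$ and $\nu=\frac12(\delta_1+\delta_g)$, and concatenate over $\rho$.

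Conversely, let $\rho$ be a nontrivial irreducible representation of a quotient of odd order. No $\rho(g)$ has eigenvalue $-1$. Every matrix $(1-p)\rho(g)+p\rho(h)$ with $0\le p\le1$ is therefore invertible, and no product of such matrices vanishes. ∎

### B.4 Proof of Theorem 3

We may assume $G\ne1$. Let $\sigma$ be the direct sum of the nontrivial irreducible real representations, and take $D=G$. Since $\sum_h\sigma(h)=0$, condition (4) holds.

Here $\mathfrak l$ is the whole algebra $\sigma(\mathbb RG)$. This is a product of matrix algebras over $\mathbb R$, $\mathbb C$ and $\mathbb H$, one for each irreducible summand. The group $L$ is the identity component of its unit group. It consists of the elements with positive real determinant on every summand.

If (2) holds, then $x=\sigma(g)^{-1}\sigma(\mu)$ lies in $L$. For small $\varepsilon$, Lemma 6 gives a convolution of coins $\nu$ with $\sigma(\nu)=\varepsilon x$. Comparing Fourier transforms gives $\delta_g*\nu=\mu_\varepsilon$.

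Conversely, suppose that $\mu_\varepsilon=\nu_1*\cdots*\nu_n$, with $\nu_i$ supported on $\langle h_i\rangle$. All the matrices $\rho(\nu_i)$ are invertible. Write $\rho(\nu_i)=P_i(\rho(h_i))$, where $P_i$ is a real polynomial independent of $\rho$ and $P_i(1)=1$.

Non-real eigenvalues of $\rho(h_i)$ occur in conjugate pairs, which contribute positively to $\det\rho(\nu_i)$. Only the eigenvalue $-1$ can affect the sign. Put $g_i=h_i$ if $P_i(-1)<0$, and $g_i=1$ otherwise. Then
$$\operatorname{sign}\det\rho(\nu_i)=\det\rho(g_i)\quad\text{for every }\rho.$$
Hence $g=g_1\cdots g_n$ satisfies (2). ∎

## C The Depth of Independent Stacks: Formal Derivations

### C.1 Connected groups

A product of fewer than $\dim G$ circles has measure zero. This proves the lower bound in Theorem 2(a).

Fix a maximal torus $T$ of dimension $r$, and a reduced word $w_0=s_1\cdots s_m$ for the longest element of the Weyl group. Then $\dim G=2m+r$. Let $\alpha_i$ be the simple root of $s_i$, and let $G_i$ be generated by $T$ and the rank-one subgroup of $\alpha_i$. The group $G_i$ acts on $G_i/T\cong S^2$ through $SO(3)$. The torus acts by rotations about the polar axis, with angle given by $\alpha_i$.

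**A classical factorization.** There are $T$-bi-invariant probability measures $\nu_i$ on $G_i$ such that
$$u_G=\nu_1*\cdots*\nu_m*u_T. \tag{5}$$
We recall how this follows from the Gindikin–Karpelevich factorization. Passing to the derived group does not change $G/T$, so assume that $G$ is semisimple. Write the Iwasawa decomposition of $x\in G_{\mathbb C}=GAN$ as $x=k(x)e^{H(x)}n$. Let $\lambda_0$ be half the sum of the positive restricted roots, counted with multiplicity. For continuous $f$ on $G/T$, put
$$J(w,\lambda)f(g)=\int_{\bar N\cap w^{-1}Nw}f\big(gw\,k(\bar n)\big)\,e^{-(\lambda+\lambda_0)(H(\bar n))}\,d\bar n.$$
We use the following facts (Knapp, 1986, §V.6 and Chapter VII).

1. For $\lambda_i=s_{i+1}\cdots s_m\lambda_0$, with $1\le i\le m$, the integrals $J(s_i,\lambda_i)$ converge and preserve functions on $G/T$.
2. The product $J(s_1,\lambda_1)\cdots J(s_m,\lambda_m)$ is a positive multiple of $J(w_0,\lambda_0)$.
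3. The operator $J(w_0,\lambda_0)$ is a positive multiple of integration against $u_G$.

After normalization, $J(s_i,\lambda_i)f(g)=\int f(gx)\,d\nu_i(x)$ for a right-$T$-invariant probability measure $\nu_i$ on $G_i$. The first fact makes $\nu_i$ left-$T$-invariant, and the other two give (5).

**Using the prescribed circles.** Every circle is conjugate into $T$. By Kostant's convexity theorem, the adjoint orbit of $X\in\mathfrak t$ projects orthogonally onto the convex hull of the Weyl orbit of $X$. Since the circles in $\mathcal C$ span $\mathfrak g$, those contained in $T$ therefore span $\mathfrak t$. Choose $r$ of them with independent Lie algebras. The convolution of their Haar measures is $u_T$.

For each $i$, we can also choose $C_i\in\mathcal C$ inside $T$ on which $\alpha_i$ is nontrivial. It acts on $G_i/T$ as the full group of polar rotations. A conjugate $C_i'\subseteq G_i$ rotates about an equatorial axis, and so moves the north pole through every latitude.

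The measure $\nu_i$ is determined by its distribution of latitudes. Choose $\mu_i$ on $C_i'$ with that distribution. Then
$$\nu_i=u_{C_i}*\mu_i*u_T.$$
Substitute this into (5) from left to right. Each intermediate $u_T$ is absorbed by the following factor, so
$$u_G=(u_{C_1}*\mu_1)*\cdots*(u_{C_m}*\mu_m)*u_T.$$
This stack has depth $2m+r=\dim G$. ∎

### C.2 Finite groups

By (3), it suffices to prove Theorem 2(b) for nonabelian simple groups. Theorem 1 shows that $\operatorname{dep}(G)$ is always finite, so any finite list of groups can be absorbed into $c$. By the classification, only the alternating groups and the groups of Lie type remain.

**Alternating groups.** For odd $n$, a uniform power of an $n$-cycle sends the point $n$ to a uniform point. For even $n\ge4$, take a product of two disjoint cycles of length $n/2$. First apply, with probability $\frac12$, a double transposition that moves $n$ into the other cycle. Then apply a uniform power of the product. Again the image of $n$ is uniform. By induction, $A_n$ has a uniform stack of depth at most $2n$.

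**Groups of Lie type.** We use the split $BN$-pair (Carter, 1985). The Borel subgroup $B$ is solvable. For each simple reflection $s$, there is a subgroup $U_s\le B$ of prime-power order $q_s=|BsB|/|B|$ with $BsB=U_s\dot sB$. The $B$-bi-invariant measures form the Iwahori–Hecke algebra. Its unit is $u_B$, and its generator $T_s$ is $q_s$ times the uniform measure on $BsB$.

Except in type ${}^2F_4$, the Weyl group comes from a reduced crystallographic root system. Let $z$ be a homomorphism from the root lattice to $\mathbb R^\times$ that sends no root to 1. For a reduced word $w_0=s_1\cdots s_m$, put $\beta_i=s_1\cdots s_{i-1}\alpha_{s_i}$. The Yang–Baxter relation says that
$$Y=\prod_{i=1}^m\left(T_{s_i}+\frac{q_{s_i}-1}{z(\beta_i)-1}\,u_B\right) \tag{6}$$
does not depend on the reduced word. This is the braid relation for the intertwining elements of the affine Hecke algebra, evaluated at $z$, and it holds for unequal parameters (Lusztig, 1989, §5).

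Take $z(\alpha_s)=q_s$. Every $\beta_i$ is positive, so every factor in (6) is a positive measure. For each $s$, there is a reduced word for $w_0$ beginning with $s$. Its first factor is $T_s+u_B$, which is proportional to the uniform measure on the subgroup $B\cup BsB$. Thus $Y$ is left-invariant under all these subgroups. They generate $G$, so $Y$ is proportional to $u_G$.

After normalization, the $i$-th factor equals $u_{U_{s_i}}*\gamma_i*u_B$, where $\gamma_i$ is a coin on $\{1,\dot s_i\}$. As in App. C.1, all copies of $u_B$ except the last can be dropped. Therefore
$$\operatorname{dep}(G)\le\sum_i(\log_2q_{s_i}+1)+\log_2|B|\le2\log_2|G|,$$
where we used $q_{s_i}\ge2$ and $|B|\prod_iq_{s_i}=|Bw_0B|\le|G|$.

**Type ${}^2F_4$.** Let $P$ be a maximal parabolic subgroup. Its composition factors have already been treated, so $\operatorname{dep}(P)=O(\log|P|)$. The Weyl group is dihedral of order 16. Hence there are five double cosets $PgP$, each closed under inversion.

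The algebra of $P$-bi-invariant real measures is consequently commutative, with every element self-adjoint, and is isomorphic to $\mathbb R^5$. Each of its four characters other than total mass takes the value 1 at $u_P$ and 0 at $u_G$. Since $u_G$ is the average of the measures $u_P*\delta_g*u_P$, the character is negative on one of them. It therefore vanishes on $u_P*\gamma*u_P$ for a suitable coin $\gamma$. Multiplying these four measures gives $u_G$, so
$$\operatorname{dep}(G)\le5\operatorname{dep}(P)+4.\qquad∎$$

## D Uniform Shifts for Classical Groups

### D.1 A criterion from two double cosets

Let a finite group $G$ act transitively on sets $X$ and $Y$, with exactly two orbits on $X\times Y$. Write $x\sim y$ for membership in one chosen orbit, and let $1/\theta$ be its density.

Call $A\subseteq X$ *sparse* if $|A|=1$ or
$$\Pr[x'\sim y\mid x\sim y]\le1/\theta.$$
Here $(x,x')$ is a uniform pair of distinct elements of $A$, and $y$ is independently uniform in $Y$. Define sparse subsets of $Y$ symmetrically.

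**Lemma 8.** *Suppose that subgroups $H$ and $H'$ have sparse orbits $A\subseteq X$ and $B\subseteq Y$, with $|A||B|=\theta$. Then, after replacing $H$ by a conjugate, there are $x\in X$ and $y\in Y$ such that*
$$u_G=u_{G_y}*u_{H'}*u_H*u_{G_x}.$$

*Proof.* Since there are two orbits, the permutation representations on $X$ and $Y$ share exactly one nontrivial irreducible real representation $V$. It is absolutely irreducible and occurs once in each. Thus
$$\mathbf 1_{x\sim y}-\theta^{-1}=b\langle v_x,w_y\rangle$$
for a constant $b$ and equivariant families of unit vectors in $V$. Schur orthogonality gives
$$\mathbb E_g\langle gv,w\rangle\langle gv',w'\rangle=\frac{\langle v,v'\rangle\langle w,w'\rangle}{\dim V}.$$
In particular, $b^2/\dim V=\theta^{-1}(1-\theta^{-1})$. The covariance of the events $x\sim y$ and $x'\sim y$, for uniform $y$, is this constant times $\langle v_x,v_{x'}\rangle$. Sparsity therefore gives
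$$\Big\|\sum_{x\in A}v_x\Big\|^2\le|A|,\qquad\Big\|\sum_{y\in B}w_y\Big\|^2\le|B|.$$

Let $Z(g)$ count the related pairs in $gA\times B$. For uniform $g$, it has mean 1 and variance at most
$$\theta^{-1}(1-\theta^{-1})|A||B|<1.$$
Since $Z$ is an integer, $Z(g)=1$ for some $g$.

Replace $A$ and $H$ by $gA$ and $gHg^{-1}$, and take $x\in A$ and $y\in B$. The measure $u_{H'}*u_H$ gives mass $1/\theta$ to the double coset $\{h:hx\sim y\}$, as does $u_G$. There are only two double cosets in $G_y\backslash G/G_x$, so the identity follows. ∎

### D.2 Proof of Theorem 4

We use induction on $|G|$. By App. A and the alternating case of App. C.2, we may assume that $G$ is simple and classical. All subgroups used below are proper and satisfy the hypothesis of the theorem, so they have uniform stacks. We describe them by matrices and pass to the quotient by scalars.

**Groups that are products of two subgroups.** If $G=HH'$, then $u_G=u_H*u_{H'}$. We use the following factorizations (Liebeck et al., 1990). Here $P_i$ stabilizes a totally singular $i$-space.

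| $G$ | $H$ | $H'$ |
|---|---|---|
| $PSp_{2m}(q)$, $m\ge2$ | image of $SL_2(q^m)$ | $P_1$ |
| $PSU_{2m}(q)$, $m\ge2$ | stabilizer of a nonsingular point | $P_m$ |
| $\Omega_{2m+1}(q)$, $q$ odd, $m\ge3$ | stabilizer of a hyperplane of minus type | $P_m$ |
| $P\Omega^+_{2m}(q)$, $m\ge4$ | stabilizer of a nonsingular point | $P_m$ |
| $P\Omega^-_{2m}(q)$, $m\ge5$ odd | stabilizer of a unitary structure of dimension $m$ | $P_1$ |

Three families remain, and we apply Lemma 8 to each.

**The groups $PSL_n(q)$.** Let $X=Y$ be projective space, and let $\sim$ be equality. Every nonempty subset is sparse, and $\theta=(q^n-1)/(q-1)$. Put $d=\gcd(n,q-1)$.

Multiplication by the norm-one elements of $\mathbb F_{q^n}$ has orbits of size $\theta/d$. For $n\ge3$, take $\zeta\in\mathbb F_q^\times$ of order $d$. Then $\operatorname{diag}(\zeta,1,\zeta^{-1},1,\dots,1)$ has an orbit of size $d$. For $n=2$ we have $d\le2$, and we use a single point or two points interchanged by a Weyl element.

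**The groups $PSU_n(q)$ with $n=2m+1\ge3$.** Let $X$ consist of the nonsingular points and $Y$ of the maximal totally isotropic subspaces. Put $x\sim M$ if $x\perp M$.

Witt's theorem gives two orbits for the full unitary group. The same holds for $SU_n(q)$, because the stabilizer of a pair contains isometries of every possible determinant. To obtain them, scale $x$ if $x\perp M$, and otherwise scale a nonsingular vector in $x^\perp\cap M^\perp$.

There are $q^{n-1}(q^n+1)/(q+1)$ nonsingular points, and $q^{n-1}$ of them are perpendicular to a given $M$. Thus $\theta=(q^n+1)/(q+1)$. Put $d=\gcd(n,q+1)$.

Realize the space as $\mathbb F_{q^{2n}}$ with the form $\operatorname{Tr}(xy^{q^n})$, where the trace is to $\mathbb F_{q^2}$. Let $H$ consist of the multiplications by $t$ with $t^{q^n+1}=1$ and determinant 1. It has order $\theta$ and contains $d$ scalars, so all its orbits on points have size $\theta/d$.

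Fix a nonscalar $t\in H$. The map
$$\mathbb F_{q^n}\to\mathbb F_q\times\mathbb F_{q^2},\qquad a\mapsto(\operatorname{Tr}a,\operatorname{Tr}(ta))$$
is onto. Otherwise there would be a nontrivial relation $c+\beta t+\beta^qt^{-1}=0$, with $c\in\mathbb F_q$ and $\beta\in\mathbb F_{q^2}$. Then $t$ would have degree at most two over $\mathbb F_{q^2}$, and would be scalar because $n$ is odd.

For a uniform nonsingular vector $x$, the element $a=x^{q^n+1}$ is uniform in $\mathbb F_{q^n}$ subject to $\operatorname{Tr}a\ne0$. The plane $\langle x,tx\rangle$ is degenerate exactly when
$$\operatorname{Tr}(ta)^{q+1}=(\operatorname{Tr}a)^2,$$
which has probability $(q+1)/q^2$. Given $M\perp x$, we have $M\perp tx$ exactly when this plane is degenerate and $M$ contains its radical. A uniform maximal isotropic subspace of $x^\perp$ contains a given isotropic point with probability $1/(q^{n-2}+1)$. Hence
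$$\Pr[tx\sim M\mid x\sim M]=\frac{q+1}{q^n+q^2}<\frac1\theta.$$
Averaging over $t$ shows that some orbit $A$ of $H$ is sparse.

To construct $B$, write the space as $V_1\perp V_2\perp\langle e\rangle$, with $\dim V_i=m$. Let $M$ be the graph of a linear map $V_1\to V_2$ that negates the form. For $\zeta$ of order $d$, its orbit under $\operatorname{diag}(I_m,\zeta I_m,\zeta^{-m})$ has size $d$. Any two members span $V_1\perp V_2$, so their only common perpendicular point is $\langle e\rangle$. The relevant conditional probability is $q^{-(n-1)}<1/\theta$. This orbit is sparse, and Lemma 8 applies.

**The groups $P\Omega^-_{2m}(q)$ with $m\ge4$ even.** Let $X$ consist of the singular points and $Y$ of the maximal totally singular subspaces. Let $\sim$ be containment. The Bruhat decomposition gives two orbits on $X\times Y$, and $\theta=q^m+1$.

Realize the space as $\mathbb F_{q^{2m}}$ with the quadratic form $\operatorname{Tr}(x^{q^m+1})$, where the trace is from $\mathbb F_{q^m}$ to $\mathbb F_q$. Let $H$ be the group of squares in $\{t:t^{q^m+1}=1\}$. Squares of isometries lie in $\Omega^-_{2m}(q)$. The order of $H$ is $\theta/\gcd(2,q-1)$, which is odd. It contains no nontrivial scalar, so it acts freely on points.

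For $1\ne t\in H$, we have $t+t^{-1}\notin\mathbb F_q$. Otherwise $t\in\mathbb F_{q^2}\subseteq\mathbb F_{q^m}$, which forces $t^2=1$. For a uniform nonzero singular vector $x$, the element $a=x^{q^m+1}$ is uniform among the nonzero elements of trace zero. The condition $x\perp tx$ is the further, independent, linear condition $\operatorname{Tr}((t+t^{-1})a)=0$. It has probability
$$\frac{q^{m-2}-1}{q^{m-1}-1}<\frac1q.$$
If it fails, no member of $Y$ contains both points. If it holds, a uniform $M\ni x$ contains $tx$ with probability $1/(q^{m-1}+1)$. Therefore
$$\Pr[tx\sim M\mid x\sim M]<\frac1{q^m+q}<\frac1\theta,$$
and some orbit $A$ of $H$ is sparse.

For even $q$, let $B$ be a single member of $Y$. For odd $q$, let $B$ consist of two members with zero intersection, interchanged by the longest Weyl element. In both cases $B$ is a sparse orbit of a cyclic group, and $|A||B|=\theta$. Lemma 8 completes the proof. ∎
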